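# Random walks on growing networks: When does the degree exponent matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slowest modes of the simple random walk on sequential preferential attachment networks with $m\ge2$ edges per vertex and degree exponent $\gamma>2$. We prove that the extreme eigenvalues converge as the network grows, and that the spectral gap undergoes a transition. For $2<\gamma\le3$ and every $m\ge2$, the second eigenvalue tends to $2\sqrt m/(m+1)$, whatever the exponent. For every $\gamma>3$ this fails once $m$ is large. Isolated modes appear, whose eigenvalues we find up to $O(m^{-1/2})$, and the slowest of them is close to a monotone function of birth time. When $m\to\infty$ after the size of the network, the transition lies at $\gamma=3+(s_1+o(1))/\sqrt m$, with an explicit constant $s_1\approx6.266$. In this limit we also obtain the scaling form of all extreme eigenvalues.

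## I. Introduction

The spectral gap of a network sets the time in which a random walk on it forgets its starting point. Samukhin, Dorogovtsev and Mendes [1] asked whether such long-time properties feel a scale-free degree distribution. For uncorrelated networks they concluded that they do not: the spectral edge is that of the regular tree whose degree is the minimum degree. They reported the same behavior for the walk with unit escape rate, which is the walk studied here. They also noted that growing networks, being strongly correlated, lie outside their theory.

Growth is, however, the standard way in which power laws arise [2,3]. Preferential attachment networks are known to expand [4,5], their normalized Laplacian has a limiting spectral measure [6], and cutoff has been proved for the walk [7]. Exact edges are known for random regular graphs [8] and for the limiting spectral measure of configuration models [9]. These works do not say how the gap of a growing network depends on $\gamma$. Our answer is summarized in Table I, where
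$$\rho=\frac{2\sqrt m}{m+1}.\tag{1}$$

**Table I.** The upper end of the spectrum in the infinite network limit. The trivial eigenvalue 1 is not counted. The numbers $\Lambda_j$, $s_j$, $\beta_j$ and the function $\mathcal E$ are defined in Sec. II.

| | $2<\gamma\le3$, any $m\ge2$ | $\gamma=3+s/\sqrt m$, $m\to\infty$ | $\gamma>3$ fixed |
|---|---|---|---|
| Second eigenvalue | $\rho$ | $(\mathcal E(4s/\beta_1^2)+o(1))/\sqrt m$ | $\Lambda_1(\gamma)+O(m^{-1/2})$ |
| Eigenvalues above $\rho$ | none | one for each $s_j<s$, if $s\notin\{s_j\}$ | finitely many, their number diverging with $m$ |

Why is $\gamma=3$ special? Two mechanisms compete. First, the network contains rare large subtrees in which every vertex has received exactly one edge. These are pieces of the $(m+1)$-regular tree, and they produce eigenvalues near $\rho$ for every $\gamma$. Second, the walk can remember the age of the vertex it has left. At $\gamma=3$ the ages before and after a stationary step are independent in the limit. For $\gamma>3$ every function of age is positively correlated across a step. This correlation does not depend on $m$, so it eventually beats $\rho$. Most of the work goes into showing that no third mechanism exists.

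Our exclusion of nonlocal modes builds on the edge–vertex entropy inequalities of Bowen [10] and of Backhausz and Szegedy [11]. The latter also add Gaussian noise to eigenvectors, though they take the spectral bound from Friedman's theorem. The detachment of isolated modes is a transition of the type found in Ref. [12].

Section II states the results. Section III gives the main relations on the limiting tree, and Sec. IV transfers them to finite networks. Section V treats the three ranges of $\gamma$, and Sec. VI discusses the scope of the results. Four lemmas are proved in the Appendices.

## II. Formulation of the problem

Fix an integer $m\ge2$ and a real number $\delta>-m$. Start with $m$ edges directed from vertex 2 to vertex 1. Each vertex $t=3,\dots,N$ sends $m$ edges, one after another. Each edge goes to $v<t$ with probability proportional to $q_v+\delta$, where $q_v$ is the current degree. The resulting multigraph $G_N$ has degree exponent $\gamma=3+\delta/m$. We write
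$$r=\sqrt m,\qquad \kappa=\gamma-2,\qquad \theta=m+\delta=m\kappa .$$

The walk ignores directions: $Pf(v)=q_v^{-1}\sum_{w\sim v}f(w)$, with edges counted with multiplicity. This operator is self-adjoint for $\langle f,g\rangle=(2mN)^{-1}\sum_vq_vf_vg_v$. Let $\mu_1^\pm(N)\ge\mu_2^\pm(N)\ge\cdots$ be the eigenvalues of $\pm P$ on the orthogonal complement of the constants. The gap of the Laplacian $1-P$ is $1-\mu_1^+(N)$.

**Theorem 1.** *For all $m\ge2$, $\gamma>2$ and $j\ge1$, $\mu_j^\pm(N)$ converges in probability to a constant $\mu_j^\pm\ge\rho$. Equality holds for all but finitely many $j$.*

**Theorem 2.** *If $2<\gamma\le3$, then $\mu_1^+=\rho$ for every $m\ge2$.*

For $\gamma>3$, let $\nu_1<\nu_2<\cdots$ be the positive roots of the first equation below, and define $\Lambda_j$ by the second:
$${}_2F_1\Big(-\nu,\ \nu+\gamma+1;\ \gamma-1;\ \frac{\gamma-3}{\gamma-2}\Big)=0,\qquad \Lambda_j=\frac{\gamma-2}{(\nu_j+2)(\nu_j+\gamma-1)}.\tag{2}$$

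**Theorem 3.** *Let $\gamma>3$. There are infinitely many roots $\nu_j$, and for all $m\ge2$ and $j\ge1$,*
$$\Lambda_j\le\mu_j^+\le\Lambda_j+\frac{C_\gamma}{\sqrt m},\qquad \Lambda_1\ge\frac{(\gamma-3)(3\gamma-5)}{7\gamma^2-22\gamma+19}.\tag{3}$$
*For large $m$, with probability tending to one as $N\to\infty$, the unit eigenvector of $\mu_1^+(N)$ is, up to sign, within $C_\gamma/\sqrt m$ in norm of a strictly monotone function of $v/N$. This function depends only on $\gamma$.*

Let $\beta_j$ be the $j$th positive zero of the Bessel function $J_1$. Put
$$\omega_c=1+\frac1{\sqrt2},\qquad s_j=\frac{\omega_c\beta_j^2}{4},\qquad \mathcal E(\omega)=\begin{cases}2,&\omega\le\omega_c,\\ \omega+\dfrac1{2\omega},&\omega>\omega_c.\end{cases}$$

**Theorem 4.** *Let $m\to\infty$ and $(\gamma-3)\sqrt m\to s\in\mathbb R$. Then for every $j$,*
$$\sqrt m\,\mu_j^\pm\to\mathcal E(\pm4s/\beta_j^2).\tag{4}$$
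*If $\pm s<s_j$, then $\mu_j^\pm=\rho$ exactly for all large $m$.*

**Corollary.** *Fix $\varepsilon>0$. For all sufficiently large $m$,*

- *$\mu_1^+=\rho$ whenever $2<\gamma\le3+(s_1-\varepsilon)/\sqrt m$;*
- *$\mu_1^+>\rho$ whenever $\gamma\ge3+(s_1+\varepsilon)/\sqrt m$.*

*Here $s_1=(2+\sqrt2)\beta_1^2/8\approx6.266$.*

## III. Main equations

Give vertex $v$ the mark $z_v=(v/N)^{1/(1+\kappa)}$. Then $G_N$, with these marks, converges locally in probability to the Pólya point tree $(T,o)$. This is Theorem 1.5 of Ref. [14] for model (D), which extends Ref. [13]. After the Gamma strengths used there are integrated out, the tree has the following description.

Each vertex has $m$ older and $k$ younger neighbors, so $q=m+k$. Its *type* is $\mathsf t=(z,k)$. The mark of the root has density $(1+\kappa)z^\kappa$ on $[0,1]$, and
$$\mathbb P(k\mid z)=\frac{\Gamma(k+\theta)}{k!\,\Gamma(\theta)}\,z^\theta(1-z)^k.\tag{5}$$
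Given the type of a vertex, its neighbors farther from the root are generated independently:

- An older neighbor has a mark $y$ with density $\kappa y^{\kappa-1}/z^\kappa$ on $[0,z]$. Its $k$ has the size-biased version of the law $\mathbb P(k\mid y)$.
- A younger neighbor has a uniform mark $y\in[z,1]$. Its $k$ has the law $\mathbb P(k\mid y)$.

Under (5), writing $\bar q=m+\bar k$ for the mean degree,
$$\bar k=\frac{\theta(1-z)}z,\qquad \mathbb E\Big[\frac1{k+\theta-1}\,\Big|\,z\Big]=\frac z{\theta-1}\quad(\theta>1).\tag{6}$$
In particular $\mathbb Eq_o=2m$, so the degrees of $G_N$ are uniformly integrable.

Let $o'$ be a uniformly chosen older neighbor of $o$. The mass transport principle [15] gives
$$\mathbb E\sum_{u\to o}\Phi(T,u,o)=m\,\mathbb E\,\Phi(T,o,o').\tag{7}$$

Let $\mathcal H$ be the space of functions $F_o=F(T,o)$ with finite norm $\|F\|^2=\mathbb E[q_oF_o^2]/2m$. Averaging over the neighbors of the root defines a self-adjoint contraction $\mathcal P$ on $\mathcal H$. For a sign $\sigma=\pm1$, Eq. (7) gives
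$$2\langle F,(\rho-\sigma\mathcal P)F\rangle=\mathbb E\,b(F_o,F_{o'}),\qquad b(x,y)=\rho(x^2+y^2)-2\sigma xy.\tag{8}$$
We use the constants $\tau=\rho-1/r>0$ and $p=\rho+(m-1)\tau$. They satisfy
$$m\tau=r-\rho,\qquad p\rho=2-\rho^2>1,\qquad pr=\frac{m^2+1}{m+1}>1.$$

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto functions of $\mathsf t_o$ and of $z_o$, respectively. For $F\in\mathcal H$ put
$$\bar F=\Pi F,\quad A=\bar F(\mathsf t_o),\quad B=\bar F(\mathsf t_{o'}),\quad X=\mathbb E[F_o\mid\mathsf t_o,\mathsf t_{o'}],\quad Y=\mathbb E[F_{o'}\mid\mathsf t_o,\mathsf t_{o'}].$$

**Lemma 1** (Appendix A). *For every $F\in\mathcal H$,*
$$\mathbb E\,b(F_o,F_{o'})\ge\mathcal Q:=\mathbb E\big[\rho A^2+\rho B^2+p(X-A)^2+r(Y-B)^2-2\sigma XY\big],\tag{9}$$
$$\mathcal Q\ge\tau\,\mathbb EA^2+\Big(\rho-\frac1p\Big)\mathbb EB^2-2\sigma\Big(1-\frac1{pr}\Big)\mathbb EAB.\tag{10}$$

The first two coefficients in (10) are positive. An eigenvalue outside $[-\rho,\rho]$ therefore requires a correlation between the types of neighbors.

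Given $(z_o,z_{o'})$, the variables $k_o$ and $k_{o'}$ are independent, and the law of each depends only on its own mark. The self-adjoint map $h\mapsto\mathbb E[\mathbb E[h(z_o)\mid z_{o'}]\mid z_o]$ is triangular on polynomials, with diagonal entries
$$\frac{\kappa}{(j+1)(j+\kappa)},\qquad j=0,1,\dots\tag{11}$$
These are thus the squared canonical correlations between $\mathsf t_o$ and $\mathsf t_{o'}$. They tend to zero, so the form $\mathbb EAB$ is compact. By (10), the spectrum of $\mathcal P$ outside $[-\rho,\rho]$ consists of finitely many eigenvalues of finite multiplicity.

For a function $\phi$ of the type, let $\phi^\downarrow(z)$ and $\phi^\uparrow(z)$ be its means at an older and at a younger neighbor of a vertex with mark $z$. For a function $h$ of the mark,
$$h^\downarrow=\kappa z^{-\kappa}\int_0^zy^{\kappa-1}h\,dy,\qquad h^\uparrow=\frac1{1-z}\int_z^1h\,dy.$$
Such functions carry the weight $\pi(z)=\frac12(1+\kappa)z^{\kappa-1}[\kappa+(1-\kappa)z]$. The operator $\mathcal K=\Pi_0\mathcal P\Pi_0$ acts on them by
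$$\mathcal Kh=\frac{W}{\kappa+(1-\kappa)z},\qquad W=zh^\downarrow+\kappa(1-z)h^\uparrow,\qquad W'=(1-\kappa)h^\downarrow.\tag{12}$$
It does not depend on $m$, and it has rank one at $\gamma=3$.

To compare $\mathcal P$ with $\mathcal K$, let $\theta\ge2$ and let $\kappa$ range over a compact subset of $(0,\infty)$. By (6),
$$\mathbb E\Big[\frac{(k-\bar k)^2}{k+\theta-1}\Big|z\Big]=\frac{(\theta-z)(1-z)}{(\theta-1)z},\qquad\text{so}\qquad V:=\mathbb E\Big[\frac{(k-\bar k)^2}{q}\Big|z\Big]\le\frac{C\bar k}m.\tag{13}$$
Write $\bar F=h+\tilde F$ with $h=\Pi_0F$, so that $\mathbb E[q\tilde F\mid z]=0$. The means of $\tilde F$ under (5) and under its size-biased version are then
$$\tilde a=-\mathbb E[(k-\bar k)\tilde F\mid z]/\bar q,\qquad \tilde b=-m\tilde a/\bar k.$$
Cauchy–Schwarz and (13) give
$$\mathbb E\tilde a(z_o)^2+\mathbb E\tilde b(z_{o'})^2=\mathbb E[\tilde a^2\bar q/\bar k]\le C\|\bar F\|^2/m.$$
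Since $\mathbb EAB=\mathbb E[(h+\tilde a)(z_o)\,(h+\tilde b)(z_{o'})]$, it follows that
$$|\mathbb EAB-\langle h,\mathcal Kh\rangle|\le\frac Cr\|\bar F\|\,[h]+\frac Cm\|\bar F\|^2,\tag{14}$$
where $[h]^2=\mathbb Eh^\downarrow(z_o)^2+\mathbb Eh^\uparrow(z_{o'})^2\le2\|h\|^2$. Lemma 1 with both signs gives $\|\mathcal P-(1-\frac1{pr})\Pi\mathcal P\Pi\|\le\rho$. Hence
$$\|\mathcal P-\mathcal K\|\le C/r.\tag{15}$$

## IV. Contribution of small subgraphs and of nonlocal modes

Local convergence alone does not control individual eigenvalues. An eigenvector might live on $o(N)$ vertices, or its values might not be determined by local neighborhoods. Two lemmas exclude these possibilities outside $[-\rho,\rho]$.

Let $e(U)$ be the number of edges inside a vertex set $U$, and let $\operatorname{vol}U=\sum_{v\in U}q_v$.

**Lemma 2** (Appendix B). *For each $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one, all sets with $|U|\le\eta N$ satisfy*
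$$e(U)\le|U\setminus\{1\}|+\varepsilon\operatorname{vol}U.$$

Since $2|xy|\le x^2/r+ry^2$ and $2|xy|\le px^2+\rho y^2$, we have
$$b(x,y)\ge\tau x^2-m\tau\min(x^2,y^2).$$
Sum this over the edges $u\to v$, and use $\sum\min(f_u^2,f_v^2)=\int_0^\infty e(\{f^2>t\})\,dt$. For $f$ supported on at most $\eta N$ vertices, Lemma 2 gives
$$|\langle f,Pf\rangle|\le(\rho+m\tau\varepsilon)\|f\|^2.\tag{16}$$
On $T$, where $e(U)\le|U|$, the same calculation gives
$$\sum_{u\to v}b(f_u,f_v)\ge0\quad\text{for finitely supported }f.\tag{17}$$

Every subsequence of sizes has a further subsequence along which, almost surely, local convergence holds, Lemma 2 eventually holds for each rational $\varepsilon$, and so does each of the countably many bounds (C1). We call such a realization *typical*. It suffices to prove Theorem 1 for typical sequences.

**Lemma 3** (Appendix C). *Let $G_N$ be typical, let the functions $f_N$ be uniformly bounded, and let $(G_N,f_N)$ converge locally to a decorated tree $(T,F)$. Then $F^\perp=F-\mathbb E[F\mid T]$ satisfies $\mathbb E\,b(F_o^\perp,F_{o'}^\perp)\ge0$.*

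Here $F$ may be random given $T$. By mass transport, its conditional law does not depend on the position of the root.

*Proof of Theorem 1.* Let $\lambda_j$ be the $j$th largest eigenvalue of $\sigma\mathcal P$ if at least $j$ eigenvalues exceed $\rho$, and let $\lambda_j=\rho$ otherwise. We show that the $j$th largest eigenvalue of $\sigma P$ tends to $\lambda_j$. Constants are included on both sides.

*Lower bound.* Eigenfunctions of $\mathcal P$ can be approximated by bounded continuous local functions, which serve as trial vectors on $G_N$. This settles the case $\lambda_j>\rho$.

With positive probability, the root and all vertices reached from it by directed paths of length at most $R$ have $k=1$. They form an $m$-ary tree. The function equal to $(\sigma/r)^i\sin\frac{\pi(i+1)}{R+2}$ on its $i$th level, and to zero elsewhere, has Rayleigh quotient $\rho\cos\frac{\pi}{R+2}$. The network contains linearly many disjoint, nonadjacent copies of this tree. Letting $R\to\infty$ gives the lower bound $\rho$ for every $j$.

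*Upper bound.* Let $\sigma Pf=\lambda f$ with $\|f\|=1$ and $\lambda\ge\rho+2c$, where $c>0$. Choose $K$ so large that (16) holds with $m\tau\varepsilon\le c$ on $\{|f|>K\}$, a set of at most $2N/K^2$ vertices. Let $\chi_v$ equal $L^{-1}\ln(|f_v|/K)$, truncated to $[0,1]$. The eigenvalue equation and the inequality $xy\ln^2(x/y)\le(x-y)^2$ for $x,y>0$ give
$$c\|\chi f\|^2\le\langle\chi f,(\lambda-\sigma P)\chi f\rangle=\frac{\sigma}{2mN}\sum_{u\to v}f_uf_v(\chi_u-\chi_v)^2\le L^{-2}.$$
Since $L$ is arbitrary, $q_vf_v^2$ is uniformly integrable.

Suppose now that, along a subsequence, the $j$ largest eigenvalues have limits above $\rho$. Pass to a joint local limit of their eigenvectors. By uniform integrability, the limits $F^1,\dots,F^j$ are orthonormal. They satisfy the eigenvalue equations on $T$, and so do the functions $(F^i)^\perp$. Lemma 3 extends to $F^i$ by truncation, and it forces $(F^i)^\perp=0$. Thus the $F^i$ are orthonormal eigenfunctions in $\mathcal H$, and the $j$th limit is at most $\lambda_j$. ∎

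## V. Relaxation spectra for various exponents

### A. Exponent $\gamma\le3$

*Proof of Theorem 2.* Take $\sigma=1$ and a bounded $F\perp1$. Adding a constant to $F$ can only decrease (8). It therefore suffices to show that $\mathcal Q\ge0$ after adding a suitable constant.

*Case 1: $\theta\le2m/(m-1)$.* Choose the constant so that $\mathbb EX=0$. Minimizing (9) over $Y$, with $B=\mathbb E[Y\mid\mathsf t_{o'}]$, gives
$$\frac{\mathcal Q}\tau\ge m\,\mathbb EX^2-(m-1)\,\mathbb E\big(\mathbb E[X\mid\mathsf t_o]\big)^2-\frac{m+1}2\,\mathbb E\big(\mathbb E[X\mid\mathsf t_{o'}]\big)^2.$$
Let $c$ be the maximal correlation of the two types. On mean-zero variables, the sum of these two projections with weights $\alpha$ and $\alpha'$ has norm at most the largest eigenvalue of
$$\begin{pmatrix}\alpha&c\sqrt{\alpha\alpha'}\\c\sqrt{\alpha\alpha'}&\alpha'\end{pmatrix}.$$
For $\alpha=m-1$ and $\alpha'=(m+1)/2$, this is at most $m$ precisely when $c^2\le1/(m+1)$. By (11), $c^2=\kappa/(2+2\kappa)$, so the condition is the assumption of this case.

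*Case 2: $2m/(m-1)<\theta\le m$.* Here $m\ge4$. Put $a(z)=\mathbb E[\bar F\mid z]$ and $I(z)=\int_z^1a$. Choose the constant so that $I(0)=0$. By (7), the right-hand side of (10) is a positive multiple of
$$\mathbb E\Big[(k+n)\bar F^2-2Lk\bar F\frac{I}{1-z}\Big],\qquad n=\frac{m^2+1}{m-1},\quad L=\frac{r(m+1)}{m-1}.\tag{18}$$

Let $t=\theta-1$, $w=k+t$ and $n'=n-t$, so that $0<n'\le m$. By (6), at fixed $z$ the functions $1/w$ and $1-t/(zw)$ are orthogonal for the weight $w\,\mathbb P(k\mid z)$. Their squared norms are $z/t$ and $(1-z)/z$. With $D=\mathbb E[(w-t/z)\bar F\mid z]$, we obtain
$$\mathbb E[w\bar F^2\mid z]\ge\frac tza^2+\frac z{1-z}D^2,\qquad \mathbb E[k\bar F\mid z]=D+\frac{t(1-z)}za.$$
Use also $\mathbb E[\bar F^2\mid z]\ge a^2$, and minimize over $D$. Then (18) is at least $1+\kappa$ times
$$\int_0^1z^{\kappa-1}\Big[(t+n'z)I'^2-\frac{L^2I^2}{1-z}+Lt\,(I^2)'\Big]dz.\tag{19}$$
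The last term integrates to $Lt(1-\kappa)\int z^{\kappa-2}I^2\,dz$. It is nonnegative because $\gamma\le3$.

Put $\varpi=z^{\kappa-1}(t+n'z)$ and $\varphi=z(1-z)$. Expanding $\int\varpi\varphi^2[(I/\varphi)']^2\ge0$ gives
$$\int\varpi I'^2\ge-\int\frac{(\varpi\varphi')'}{\varphi}\,I^2.$$
There are no boundary terms, because $I$ is Lipschitz and vanishes at both ends. Here
$$-\frac{(\varpi\varphi')'}{\varphi}=\frac{z^{\kappa-1}}{1-z}\Big[2(1+\kappa)n'+\frac{\kappa(2t-n')}z+\frac{(1-\kappa)t}{z^2}\Big].$$
The bracket is convex in $1/z$, and its slope at $1/z=1$ is $2t-\kappa n'\ge2t-\theta\ge0$. Its minimum is therefore at $z=1$ and equals $2n+\kappa n-t\ge2n$.

Finally, $2n\ge L^2$ is equivalent to $m^3-4m^2+m-2\ge0$, which holds for $m\ge4$. Hence (19) is nonnegative. ∎

### B. Exponent $\gamma>3$

*Proof of Theorem 3.* Now $\kappa>1$. For $h\ne0$ and $I=\int_z^1h$, integration by parts gives
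$$\langle h,\mathcal Kh\rangle=\kappa(1+\kappa)\int_0^1z^{\kappa-1}hI\,dz=\frac{\kappa(\kappa^2-1)}2\int_0^1z^{\kappa-2}I^2\,dz>0.$$
So the compact operator $\mathcal K$ has infinitely many positive eigenvalues.

Put $\zeta=(\kappa-1)z/\kappa$ and $\zeta_0=(\kappa-1)/\kappa$. By (12), $\mathcal Kh=\Lambda h$ is equivalent to $h=W/[\Lambda\kappa(1-\zeta)]$, where
$$\zeta(1-\zeta)W_{\zeta\zeta}+\kappa(1-\zeta)W_\zeta+\frac\kappa\Lambda W=0,$$
with $\zeta^\kappa W_\zeta\to0$ at zero and $h_\zeta=0$ at $\zeta_0$. The first condition selects the regular hypergeometric solution, so the eigenvalues are simple.

For $\Lambda<1$ write $\Lambda=\kappa/[(\nu+2)(\nu+\kappa+1)]$ with $\nu>-1$. Euler's transformation gives
$$h\propto{}_2F_1(-\nu-1,\nu+\kappa+2;\kappa;\zeta),\qquad h_\zeta\propto{}_2F_1(-\nu,\nu+\kappa+3;\kappa+1;\zeta).$$
The last series is positive for $\nu\le0$, so the condition at $\zeta_0$ is Eq. (2). As $\nu$ grows, zeros of the series can enter $[0,\zeta_0]$ only through $\zeta_0$, because they are simple and the value at zero is 1. Hence the eigenfunction $h_1$ of $\Lambda_1$ is strictly monotone.

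The min–max principle and (15) give the bounds on $\mu_j^+$. For the bound on $\Lambda_1$, use the trial function $\ln z$. The variables $-\ln z_o$ and $\ln(z_o/z_{o'})$ are independent exponentials with rates $1+\kappa$ and $\kappa$. Therefore
$$1-\Lambda_1\le\frac{\kappa^{-2}}{(1+\kappa)^{-2}+\frac34\kappa^{-2}},\tag{20}$$
which is the last inequality in (3).

Finally, (15) and local convergence give $\|Ph_1-\Lambda_1h_1\|\le C/r+o(1)$ on $G_N$. For large $m$, all eigenvalues other than $\mu_1^+(N)$ stay at distance at least $c_\gamma>0$ from $\Lambda_1$. This proves the statement about the eigenvector. ∎

### C. The vicinity of $\gamma=3$

Now $m\to\infty$ and $r(\kappa-1)\to s$. The weight $\pi$ tends to 1 and lies between $cz^{1/4}$ and $Cz^{-1/4}$. For functions of the mark with bounded norms, write $h_m\rightharpoonup h$ if $h_m\sqrt\pi$ converges weakly to $h$ in $L^2[0,1]$.

Cauchy–Schwarz gives $|h_m^\downarrow|\le Cz^{-\kappa/2}$ and $|h_m^\uparrow|\le C(1-z)^{-1/2}$. Both averages converge pointwise when $h_m\rightharpoonup h$. The density of $z_{o'}$ is $\kappa(1+\kappa)z^{\kappa-1}(1-z)$, so dominated convergence shows that $h_m\rightharpoonup0$ implies $[h_m]\to0$.

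If $h_m\perp1$, then $\int z^{\kappa-1}W\,dz=0$ in (12). The formula for $W'$ then shows that $r\mathcal Kh_m$ is uniformly bounded, and that
$$h_m\rightharpoonup h\quad\Longrightarrow\quad r\mathcal Kh_m\to s\,\mathcal Gh\ \text{ uniformly}.\tag{21}$$
Here $\mathcal Gh$ is the mean-zero function with derivative $-z^{-1}\int_0^zh$. Thus $\mathcal G$ inverts $u\mapsto-(zu')'$ with Neumann conditions. On mean-zero functions it is self-adjoint, with eigenfunctions $J_0(\beta_j\sqrt z)$ and simple eigenvalues $4/\beta_j^2$. By (15), we also obtain
$$\|\mathcal PF\|\le C\|F\|/r\quad\text{for }F\perp1.\tag{22}$$

On this scale the fluctuations of the tree are as large as $\mathcal K$. The next lemma accounts for them. The *ball of radius $j$* includes the types of all its vertices.

**Lemma 4** (Appendix D). *Let $h$ be continuous on $[0,1]$ with $\int h=0$. Let $0<|g|\le1/\omega_c$ and $E=1/g+g/2$. There are functions $\Phi=\sum_{j\ge0}\Phi_j$ such that $\Pi_0\Phi=h+o(1)$ and*
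$$(E-r\mathcal P)\Phi=(g^{-1}-s\mathcal G)h+\sum_{j\ge1}e_j.\tag{23}$$
*Both $\Phi_j$ and $e_j$ depend only on the ball of radius $j$. Uniformly in $j$, $\|\Phi_j\|\le C(4/5)^j$ and $\|e_j\|\le o(1)(4/5)^j$.*

*Proof of Theorem 4.* Put $\omega_j=4s/\beta_j^2$. If $|\omega_j|>\omega_c$, apply Lemma 4 with $h=J_0(\beta_j\sqrt z)$ and $g=1/\omega_j$. It shows that $r\mathcal P$ has an eigenvalue tending to $\omega_j+1/(2\omega_j)$.

Conversely, let $F\perp1$ and $r\mathcal PF=E_mF$ with $\sigma E_m>r\rho$. By (22), we may assume that $E_m\to E$, where $|E|\ge2$. Write $E=1/g+g/2$ with $|g|\le1/\omega_c$.

The form (8) is negative on $F$. Hence $\Pi F\ne0$, and we normalize so that $\|\Pi F\|=1$. Since $r\tau\to1$ and $r(\rho-1/p)\to1$, Eqs. (10) and (14) give
$$1-o(1)\le r|\mathbb EAB|\le C.$$
Pass to a subsequence with $\Pi_0F\rightharpoonup h_*$. Then $\int h_*=0$, and (14) and (21) show that $h_*\ne0$.

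By (A3), the projection of $F$ onto functions of the ball of radius $j$ has norm at most $C(1+j)^{3/2}$. Thus $\langle F,\Phi\rangle=O(1)$ and $\sum_j\langle F,e_j\rangle\to0$. Pairing (23) with $F$ gives
$$\int_0^1h_*\,(g^{-1}-s\mathcal G)h\,dz=0$$
for every admissible $h$. So $1/g=\omega_j$ for some $j$, and $h_*$ is the corresponding eigenfunction.

Suppose that $|E|>2$ and that two orthonormal eigenfunctions have eigenvalues tending to $E$. For each fixed unit combination of them, (10) keeps $r|\mathbb EAB|$ away from zero. The weak limits of their projections are therefore linearly independent. This contradicts the simplicity of the eigenvalues of $\mathcal G$.

Thus every limit of nontrivial eigenvalues of $r\mathcal P$ outside $[-r\rho,r\rho]$ comes from some $\omega_j$ with $|\omega_j|\ge\omega_c$. Each $\omega_j$ with $|\omega_j|>\omega_c$ accounts for exactly one of them. Together with $r\rho\to2$, this proves (4).

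For the exact statement, it remains to show that an $\omega_i=\sigma\omega_c$ accounts for at most one such eigenvalue. Suppose there were two, and let $\mathcal V$ be the span of their eigenfunctions. Give it the norm $\|\Pi F\|$. The form (8) is negative on $\mathcal V$, so the bounds above hold for every unit vector of $\mathcal V$, and every weak limit of $\Pi_0F$ is nonzero.

The positive form $a(F,F')=\langle F,(\sigma r\mathcal P-r\rho)F'\rangle$ on $\mathcal V$ satisfies $a(F,F)\le C\|\Pi F\|^2$ by (10). Its operator has eigenvalues tending to zero. Hence
$$\|(\sigma r\mathcal P-r\rho)F\|^2\le o(1)\,a(F,F)\to0$$
for unit $F\in\mathcal V$. We may therefore pair such $F$ with (23) as before. An orthonormal basis of $\mathcal V$ yields two independent eigenfunctions of $s\mathcal G$ with eigenvalue $\omega_i$, a contradiction. So if $\sigma s<s_j$, fewer than $j$ nontrivial eigenvalues of $\sigma\mathcal P$ exceed $\rho$ for large $m$. ∎

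*Proof of the Corollary.* Theorem 2 covers $\gamma\le3$. Theorem 4, applied along subsequences, covers $0\le(\gamma-3)r\le9$. The lower bound on $\Lambda_1$ from (20) increases with $\gamma$, and at $\gamma=3+9/r$ it equals $(9/4+o(1))/r>\rho$. This covers the remaining range. ∎

## VI. Summary, discussion, and conclusions

The argument has three parts:

1. Small subgraphs and nonlocal modes cannot produce limiting eigenvalues outside $[-\rho,\rho]$.
2. A local mode can produce one only through its projection onto the age and degree of a vertex.
3. This projection leads to a one-dimensional problem, whose sign changes at $\gamma=3$.

All results concern the sequential attachment rule and the walk with unit escape rate. The limit $N\to\infty$ is always taken first, and we give no rate of convergence in $N$. Theorems 1 and 2 and the bounds (3) hold for every $m\ge2$. For example, the last bound in (3) tends to $3/7$ as $\gamma\to\infty$, so both regimes occur for each $m\ge20$. The position of the transition is determined only asymptotically in $m$. We have not shown that there is a single transition point at fixed $m$.

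For these networks, the question of Ref. [1] has a two-part answer. Throughout the range where the second moment of the degrees diverges, the gap does not depend on the exponent. At any exponent outside this range, the gap is governed by the exponent once $m$ is large.

## Appendix A: Derivation of the main inequality

Let $\mathcal B_v^R$ be the $\sigma$-field generated by the ball of radius $R$ around $v$, with types. For $R\ge1$ the edge $(o,o')$ is distinguished in it. Put $\mathcal D^R=\mathcal B_o^R\vee\mathcal B_{o'}^R$ and $F_v^R=\mathbb E[F_v\mid\mathcal B_v^R]$.

By (7), the tree seen from $o'$ has the law of $(T,o)$ biased by $k$, with a uniformly chosen incoming edge. So $F_v^R$ is the same function of the ball for $v=o$ and for $v=o'$. Define
$$a_v^R=\mathbb E[F_v\mid\mathcal D^R]-F_v^R.$$

Number the outgoing edges at $o$ in random order, and likewise the incoming edges. Given $\mathcal B_o^R$, the next layers in the branches behind these edges are independent. The changes in the conditional mean of $F_o$ caused by revealing one such layer are therefore orthogonal. Bessel's inequality and (7) give
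$$m\,\mathbb E\big[(a_o^R)^2+(a_{o'}^R)^2\big]\le\mathbb E(F_o^{R+1}-F_o^R)^2.$$

Decompose $(F_o,F_{o'})$ along the filtration
$$\mathcal D^0\subset\mathcal B_o^1\subset\mathcal D^1\subset\mathcal B_o^2\subset\cdots.$$
For $R\ge1$, let $(x_R,y_R)$ be the $L^2(\mathbb P)$ norms of the increments from $\mathcal D^{R-1}$ to $\mathcal B_o^R$. Let $(x_R',y_R')$ be the norms of the increments from $\mathcal B_o^R$ to $\mathcal D^R$. Let $x_0'$ and $y_0$ be the norms of $X-A=a_o^0$ and $Y-B=a_{o'}^0$.

The norm of $a_o^R$ is $x_R'$. The fields $\mathcal B_o^R$ and $\mathcal B_{o'}^R$ are independent given $\mathcal D^{R-1}$. Hence the increment with norm $y_R$ equals $\mathbb E[a_{o'}^R\mid\mathcal B_o^R]$. Since $\mathbb E(F_o^{R+1}-F_o^R)^2=x_R'^2+x_{R+1}^2$, we obtain
$$\Delta_R:=x_{R+1}^2-(m-1)x_R'^2-my_R^2\ge0,\qquad R\ge0.\tag{A1}$$

The form $\mathbb E\,b$ is additive over martingale increments. Apply Cauchy–Schwarz to each cross term, and use for the two kinds of increments the identities
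$$\rho(x^2+y^2)-2xy=\tau x^2-m\tau y^2+\frac{(x-ry)^2}r=-(m-1)\tau x^2+(px^2+\rho y^2-2xy).$$
Summation gives
$$\mathbb E\,b(F_o,F_{o'})\ge\mathcal Q+\tau\sum_{R\ge0}\Delta_R+\sum_{R\ge1}\Big[\frac{(x_R-ry_R)^2}r+\big(px_R'^2+\rho y_R'^2-2x_R'y_R'\big)\Big].\tag{A2}$$
All terms after $\mathcal Q$ are nonnegative, since $p\rho>1$. This proves (9).

Next put $\tilde x=X-A-\sigma B/p$ and $\tilde y=Y-B-\sigma A/r$. We have $\mathbb EA(X-A)=\mathbb EB(Y-B)=0$. So the difference of the two sides of (10) is $\mathbb E[p\tilde x^2+r\tilde y^2-2\sigma\tilde x\tilde y]$, which is nonnegative because $pr>1$. ∎

Section V C uses one more consequence. Suppose that $m$ is large, $\|\Pi F\|=1$, $r|\mathbb EAB|\le C$, and the left-hand side of (A2) is negative. From the definition of $\mathcal Q$,
$$r\mathcal Q\ge cm(x_0'^2+y_0^2)-C.$$
Hence $rx_0'$, $ry_0$, and $r$ times each remaining term of (A2) are bounded. Since $r\tau\to1$, $p/r\to1$ and $r\rho\to2$, this gives
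$$rx_R'+y_R'\le C,\qquad |x_R-ry_R|\le C,\qquad x_{R+1}\le ry_R+C.$$
Thus $x_R$ and $y_R$ are at most $C(1+R)$. Summing the squared increments, we obtain
$$\|F^R\|\le C(1+R)^{3/2}.\tag{A3}$$

## Appendix B: Sparseness of small subgraphs

When vertex $t\ge3$ sends an edge, the total attachment weight lies between $\theta(t-1)$ and $(m+\theta)t$. Each older vertex is therefore chosen with conditional probability at least $c/t$. In particular, $q_1\to\infty$ almost surely. So it suffices to prove $e(U)\le|U|+\varepsilon\operatorname{vol}U$.

Let $U=\{u_1<\dots<u_n\}$ violate this inequality and be minimal under inclusion. Let $e_i$ be the number of edges from $u_i$ into $U$. Then $\operatorname{vol}U\le mn/\varepsilon$. Since $\{u_1,\dots,u_{l-1}\}$ satisfies the inequality,
$$\sum_{i\ge l}e_i\ge(1+\varepsilon)(n-l+1),\qquad l=1,\dots,n.\tag{B1}$$

Fix $U$, and fix which of its outgoing edges end in $U$, subject to (B1). There are at most $2^{mn}$ choices of edges. We bound in two ways the probability that these edges end in $U$ and $\operatorname{vol}U\le mn/\varepsilon$.

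First, while the volume bound holds, an edge from $u_i$ ends in $U$ with conditional probability at most $p_i=\min(1,Cn/u_i)$. The $p_i$ are nonincreasing. By (B1) and summation by parts, the probability is at most
$$\prod_ip_i^{e_i}\le\prod_ip_i^{1+\varepsilon}.$$

Second, let $Z$ count the edges from vertices $t\ge3$ that end in $U$. Each does so with conditional probability at least $c|U\cap[1,t)|/t$. Hence
$$\mathbb P(Z\le mn/\varepsilon)\le2^{mn/\varepsilon}\,\mathbb E2^{-Z}\le C^n\prod_i(u_i/N)^{c'}.$$

Take a weighted geometric mean of the two bounds, with a small weight on the second. For some $\alpha>0$, the probability is at most
$$C^n\prod_i(n/u_i)^{1+\alpha}(u_i/N)^{2\alpha}.$$
Summing over $U$ and the choices of edges, the expected number of minimal violating sets of size $n$ is at most
$$\frac{[Cn(n/N)^\alpha]^n}{n!}\le[C'(n/N)^\alpha]^n.$$
For small $\eta$, the sum over $1\le n\le\eta N$ tends to zero. ∎

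## Appendix C: Entropy bound for nonlocal modes

### 1. Rewiring

The probability of a growth history is proportional to $\prod_v\Gamma(q_v+\delta)$. Number the incoming half-edges at each vertex in random order. Given the degrees, all matchings of outgoing to incoming half-edges in which every edge points to an older vertex are then equally likely. This is the ensemble of Ref. [16].

Fix $R$ and divide the range of marks into $2^R$ equal cells. The *color* of a half-edge at $v$ consists of its direction and the tree of nonbacktracking paths of length at most $R$ that start from $v$ along the other half-edges. Cells and directions are recorded in this tree. The color of an edge is the pair of colors of its halves. The color of a vertex is the multiset of colors and directions of its edges.

Call an edge color *separated* if its endpoints lie in different cells. Permuting the incoming halves among the edges of one separated color gives another admissible matching. By induction on the depth, it changes no colors. Now condition on the degrees, on the edge color at every half-edge, and on all edges with nonseparated colors. The separated color classes become independent uniform matchings.

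Choose finitely many separated colors $c$ of positive limiting frequency, and let $n_c$ be their sizes. Choose functions $\phi_c$ on $\mathbb R^2$ that are constant on the rectangles of a finite grid with $l$ intervals on each axis. For $y\in\mathbb R^N$ put
$$\Psi(y)=\sum_c\Big[\sum_{e\in c}\phi_c(y_{u(e)},y_{v(e)})-n_c\ln\Big(n_c^{-2}\sum_{e,e'\in c}e^{\phi_c(y_{u(e)},y_{v(e')})}\Big)\Big],$$
where $u(e)$ and $v(e)$ are the source and target of $e$.

Within one class, sample $n_c$ source intervals and $n_c$ target intervals independently from their empirical laws. Both empirical laws are reproduced with probability at least $(n_c+1)^{-2l}$. On that event, the pairs are distributed as in a uniform matching. Hence the conditional mean of $e^{\Psi(y)}$ is at most $N^C$, for every $y$.

Let $\mathsf n$ be a product Gaussian measure whose means and variances depend only on vertex colors, and are standard for all but finitely many colors. By Markov's inequality and the Borel–Cantelli lemma, almost surely
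$$\int e^\Psi d\mathsf n\le N^{C+2}\quad\text{for all large }N.\tag{C1}$$
Taking all parameters rational gives a countable family of such bounds.

### 2. A Gaussian field

Fix $\varepsilon>0$ and $\Delta<\infty$, and put $\iota_v=\mathbf 1(q_v\le\Delta)$. On $G_N$ and on $T$, define a symmetric matrix $H$ by
$$f^{\mathsf T}Hf=\sum_{u\to v}b(\iota_uf_u,\iota_vf_v)+\varepsilon\sum_vf_v^2.$$
These matrices are uniformly bounded. On $T$ we have $H\ge\varepsilon$ by (17). Let $\mathsf G=H^{-1}$ on $T$. For an edge $e=uv$, let $\mathsf G_e$ be the $2\times2$ block of $\mathsf G$, and put
$$R_e=\mathsf G_e^{-1}-\operatorname{diag}(1/\mathsf G_{uu},1/\mathsf G_{vv}).$$

Let $g_{v\setminus u}$ be the Green function at $v$ in the branch away from $u$. Schur complements give
$$(R_e)_{uv}=H_{uv},\qquad (R_e)_{uu}=H_{uv}^2g_{v\setminus u},\qquad \frac1{\mathsf G_{uu}}=H_{uu}-\sum_{v\sim u}H_{uv}^2g_{v\setminus u}.$$
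Thus $H=\operatorname{diag}(1/\mathsf G_{vv})+\sum_eR_e$. For a bounded symmetric kernel $S$ determined by the unrooted tree, and $e=(o,o')$, mass transport gives
$$\mathbb E(HS)_{oo}=\mathbb E\big[S_{oo}/\mathsf G_{oo}+m\operatorname{tr}(R_eS_e)\big].\tag{C2}$$

We also need the Bethe formula for the determinant, a version of the weighted Ihara–Bass identity [17]:
$$\mathbb E(\ln\mathsf G)_{oo}=\mathbb E\Big[\ln\mathsf G_{oo}+m\ln\frac{\det\mathsf G_e}{\mathsf G_{oo}\mathsf G_{o'o'}}\Big].\tag{C3}$$
To prove it, replace $H$ by $H+x$. By (C2) with $S=\mathsf G^2$, both sides have $x$-derivative $-\mathbb E\mathsf G_{oo}$. Their difference tends to zero as $x\to\infty$.

On $G_N$, let $Z$ be a centered Gaussian vector with covariance $S_N=\max(H,\varepsilon)^{-1}$, defined by functional calculus. Polynomial approximation and local convergence show that the entries of $S_N$ at a vertex and its neighbors converge, jointly with $(G_N,f_N)$, to those of $\mathsf G$. They also show that $N^{-1}\ln\det S_N\to\mathbb E(\ln\mathsf G)_{oo}$.

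Put $U=Z+tf_N$. Its local limit is $Z+tF$, where, given $T$, the field $Z$ has covariance $\mathsf G$ and is independent of $F$. The Gibbs variational inequality and (C1) give
$$\mathbb E_Z\Psi(U)\le D(\operatorname{law}U\,\|\,\mathsf n)+O(\ln N),\tag{C4}$$
where $D$ is relative entropy.

Divide by $N$ and let $N\to\infty$. After optimizing $\mathsf n$, the right-hand side becomes
$$\tfrac12\mathbb E\ln\operatorname{Var}(U_o\mid\text{color of }o)-\tfrac12\mathbb E(\ln\mathsf G)_{oo}.$$

On the left, apply Jensen's inequality to the logarithms in $\Psi$. Since $\sum_uS_N(u,v)^2\le\varepsilon^{-2}$, the values of $U$ at the source of one random edge of a class and the target of an independent one become independent. Let $\pi_c$ be the law of $(U_o,U_{o'})$ given the edge color $c$, and let $\pi_c'$ be the product of its marginals. The lower limit of the left-hand side is at least
$$m\sum_c\mathbb P(c)\Big[\int\phi_c\,d\pi_c-\ln\int e^{\phi_c}d\pi_c'\Big].$$
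By the Donsker–Varadhan formula, the supremum of the bracket over $\phi_c$ is the mutual information of $\pi_c$.

Exhaust the separated colors, and then let $R\to\infty$. The colors generate the marked tree, and every edge is eventually separated. Martingale convergence, lower semicontinuity of mutual information and Fatou's lemma give
$$m\,\mathbb E\,\mathcal I_t\le\tfrac12\mathbb E\ln(\mathsf G_{oo}+t^2\Gamma_{oo})-\tfrac12\mathbb E(\ln\mathsf G)_{oo}.\tag{C5}$$
Here $\Gamma$ is the covariance of $F$ given $T$, and $\mathcal I_t$ is the mutual information of $U_o$ and $U_{o'}$ given $(T,o,o')$.

### 3. Expansion in $t$

Let $Z$ be Gaussian in one or two dimensions with covariance $S$. Let $\xi$ be independent, bounded and centered, and let $\xi'$ be an independent copy of $\xi$. The differential entropy of $Z+t\xi$ exceeds that of $Z$ by
$$\tfrac12t^2\operatorname{tr}(S^{-1}\operatorname{Cov}\xi)-D(Z+t\xi\,\|\,Z).$$
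The relative entropy is at most the $\chi^2$ divergence, which equals $\mathbb E\exp(t^2\xi^{\mathsf T}S^{-1}\xi')-1=O(t^4)$. Consequently, uniformly in the tree,
$$\mathcal I_t=\tfrac12\ln\frac{\mathsf G_{oo}\mathsf G_{o'o'}}{\det\mathsf G_e}-\tfrac12t^2\operatorname{tr}(R_e\Gamma_e)+O(t^4).$$

By (C3), inequality (C5) is an equality at $t=0$. Its terms of order $t^2$, together with (C2), give
$$0\le\mathbb E(H\Gamma)_{oo}=m\,\mathbb E\,b(\iota_oF_o^\perp,\iota_{o'}F_{o'}^\perp)+\varepsilon\,\mathbb E(F_o^\perp)^2.$$
Letting $\varepsilon\to0$ and $\Delta\to\infty$ proves Lemma 3. ∎

## Appendix D: Approximate eigenfunctions near $\gamma=3$

Consider functions $f(v,w)$ of ordered pairs of neighbors that depend only on the type of $v$, the direction of the edge, and the branch at $w$ away from $v$. Call $f$ *centered* if its mean given $\mathsf t_v$ vanishes for each direction. Put
$$\|f\|_4^4=\frac1{2m}\,\mathbb E\sum_{w\sim o}f(o,w)^4.$$
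By (7), this norm is unchanged when the pair is reversed. Functions of the root carry the weight $q_o/2m$, as before. Define
$$\ell f(v)=\frac r{q_v}\sum_{w\sim v}f(v,w),\qquad f^+(u,v)=\ell f(v)-\frac r{q_v}f(v,u),\qquad \ell^*f(v)=\frac m{q_v}\sum_{w\sim v}\frac{f(w,v)}{q_w}.$$

If $f$ is centered, then so is $f^+$, and $\Pi\ell f=0$. For independent centered variables, $\mathbb E(\sum_1^q\xi_i)^4\le3q\sum\mathbb E\xi_i^4$. Since $q\ge m$, this gives
$$\|\ell f\|_4\le3^{1/4}\|f\|_4,\qquad\|f^+\|_4\le(3^{1/4}+1/r)\|f\|_4.\tag{D1}$$
Directly from the definitions,
$$r\mathcal P\ell f=\ell f^++\ell^*f,\qquad \ell^*f^+=\mathcal P(m/q)\cdot\ell f+O(\|f\|_4/r).\tag{D2}$$
The function $\mathcal P(m/q)$ takes values in $[0,1]$, and $\langle m/q,1\rangle=1/2$. By (22), it tends to $1/2$ in $L^4$.

Subtract from $h$ its mean in $\mathcal H$, which tends to zero. Put
$$d=h^\downarrow-h^\uparrow,\qquad \xi=r\Big(\frac mq-\frac m{\bar q}\Big),\qquad\psi=\xi d,\qquad\phi=h+g\psi.$$
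Then $\Pi_0\psi=0$. The fourth central moment of (5) is at most $C\theta^2/z^4$, and $\bar q\ge cm/z$. Hence $\|\xi\|_4\le C$. In particular, $m/q=z+o(1)$ in $\mathcal H$.

Let $f_1(v,w)$ equal $\phi(w)-\phi^\downarrow(z_v)$ if $w$ is older than $v$, and $\phi(w)-\phi^\uparrow(z_v)$ otherwise. This function is centered. Set
$$f_{j+1}=f_j^+,\qquad\Phi_0=\phi,\qquad\Phi_j=g^j\ell f_j.$$
Then $\Pi_0\Phi=h$. Since $3^{1/4}/\omega_c<4/5$, Eq. (D1) gives the required bound on $\Phi_j$.

We have $r\mathcal P\phi=r\Pi\mathcal P\phi+\ell f_1$. Together with (D2) and $E=1/g+g/2$, this gives
$$(E-r\mathcal P)\Phi=E\phi-r\Pi\mathcal P\phi-g\ell^*f_1+\sum_{j\ge2}e_j,\qquad e_j=g^j\big(\tfrac12\ell f_{j-1}-\ell^*f_j\big).\tag{D3}$$
These $e_j$ satisfy the required bounds by (D1) and (D2). It remains to evaluate the first three terms, which depend only on the ball of radius 1. All errors below are in $\mathcal H$.

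For any function of the type, $\Pi\mathcal P\phi=(m/q)\phi^\downarrow+(1-m/q)\phi^\uparrow$. By (21),
$$r\Pi\mathcal Ph=r\mathcal Kh+\psi=s\mathcal Gh+\psi+o(1).\tag{D4}$$

By (13), $V=(1+o(1))(1-z)/z$ uniformly in $z$. Hence, uniformly,
$$r\,\mathbb E[\xi\mid z]=\frac{m^2V}{\bar q^2}\to z(1-z),\qquad \frac{r\,\mathbb E[k\xi\mid z]}{\bar k}=-\frac m{\bar k}\,r\,\mathbb E[\xi\mid z]\to-z^2.$$
It follows that
$$r\Pi\mathcal P\psi=\Theta+o(1),\qquad\Theta(z)=\int_z^1y(1-y)\,d(y)\,dy-\int_0^zy^2d(y)\,dy.\tag{D5}$$
It also follows that $\psi^\downarrow$ and $\psi^\uparrow$ are uniformly $O(1/r)$. Therefore
$$\ell^*f_1(o)=\tfrac12\phi(o)-\frac1{q_o}\Big[\sum_{o\to w}\frac m{q_w}h^\uparrow(z_w)+\sum_{w\to o}\frac m{q_w}h^\downarrow(z_w)\Big]+o(1).$$

Given $\mathsf t_o$, the terms in the bracket are bounded and independent. Their average is thus
$$\int_0^zy\,h^\uparrow dy+\int_z^1y\,h^\downarrow dy+o(1).$$
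Since $\mathcal Kh\to0$, we have $h^\uparrow=-zd+o(1)$ and $h^\downarrow=(1-z)d+o(1)$. So the average is again $\Theta+o(1)$, and
$$\ell^*f_1=\tfrac12\phi-\Theta+o(1).\tag{D6}$$

Insert (D4)–(D6) into (D3). The two copies of $\Theta$ cancel, and the first three terms become
$$g^{-1}\phi-s\mathcal Gh-\psi+o(1)=(g^{-1}-s\mathcal G)h+o(1).$$
Calling this last error $e_1$ proves Lemma 4. ∎

## References

1. A. N. Samukhin, S. N. Dorogovtsev, and J. F. F. Mendes, Phys. Rev. E **77**, 036115 (2008).
2. A.-L. Barabási and R. Albert, Science **286**, 509 (1999).
3. S. N. Dorogovtsev, J. F. F. Mendes, and A. N. Samukhin, Phys. Rev. Lett. **85**, 4633 (2000).
4. M. Mihail, C. Papadimitriou, and A. Saberi, J. Comput. Syst. Sci. **72**, 239 (2006).
5. C. McDiarmid, K. Rybarczyk, F. Skerman, and M. Sulkowska, arXiv:2601.05953.
6. M. Kharouf, arXiv:2603.04076.
7. A. Sly and S. Yang, arXiv:2611.00717.
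8. J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).
9. A. Dogon and G. Maor, arXiv:2611.09732.
10. L. Bowen, Ann. of Math. **171**, 1387 (2010).
11. Á. Backhausz and B. Szegedy, Ann. Probab. **47**, 1677 (2019).
12. J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).
13. N. Berger, C. Borgs, J. T. Chayes, and A. Saberi, Ann. Probab. **42**, 1 (2014).
14. A. Garavaglia, R. S. Hazra, R. van der Hofstad, and R. Ray, arXiv:2212.05551.
15. D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).
16. B. Karrer and M. E. J. Newman, Phys. Rev. Lett. **102**, 128701 (2009).
17. Y. Watanabe and K. Fukumizu, Adv. Neural Inf. Process. Syst. **22** (2009).
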